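# A Short Regret Analysis of Dynamic Linear UCB in a Non-stationary Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandit algorithms that restart after a detected change are a natural way to serve users whose interests move. For one such algorithm, dLinUCB, Wu, Iyer and Wang stated a regret bound of $O(\Gamma_T\sqrt{S_{\max}}\log S_{\max})$ over $\Gamma_T$ stationary periods of length at most $S_{\max}$. We show that their theorem is false as stated: under its hypotheses dLinUCB can incur linear regret, even when every arm changes at every change point. We then give a short, self-contained proof of a corrected theorem with the same rate. It uses two additional assumptions, neither of which can be dropped. It also restricts one confidence parameter further and pays its failure probability once per period. A single induction covers both the one-model and the multi-model version of the algorithm.

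## 1 INTRODUCTION

Contextual bandit algorithms such as LinUCB [10] learn a user's preferences while making recommendations. Their guarantees [1] require those preferences to stay fixed. When preferences can jump at unknown times, the learner must also decide when its past observations have stopped being useful.

Wu, Iyer and Wang [14] proposed dLinUCB for this purpose. A master model supervises a set of LinUCB models, called slaves. It counts their recent prediction errors, discards those that err too often, and creates replacements. The main theorem of [14] (Theorem 3.2 there, extended to several slaves in Theorem 3.5) asserts that dLinUCB does about as well as LinUCB restarted at the true change points.

In this work we look for a simpler proof of that theorem. **No proof at its stated strength exists, because the statement is false.** Section 4.1 gives two counterexamples. In the first, the change misses the arm being played. In the second, it affects an arm about which the slave knows too little to notice.

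We therefore assume that, just after a change, the played arm is likely to have changed and lies in well-observed directions. With high probability, the regret of dLinUCB is then at most the sum of the LinUCB bounds over the periods, plus $2\tau$ per change, where $\tau$ is the size of the detection window. Remark 2 lists every difference from the original statement.

The proof rests on one observation. A slave created in the current period errs only when the noise is unusually large, and a whole period contains too few such rounds to trigger even one alarm. There are thus no false alarms to pay for. The same slave blocks the creation of any other, so model selection needs no analysis either.

## 2 RELATED WORK

Abbasi-Yadkori et al. [1] proved the standard confidence and regret bounds for linear bandits. Step 3 of our proof is their argument (see also [8, Ch. 19]). However, their confidence bound does not apply directly to a dLinUCB slave, which keeps or drops an observation according to that observation's own noise. We use the prior-posterior ratio martingale of Waudby-Smith and Ramdas [12], a form of the method of mixtures whose application to linear regression is described by Kirschner et al. [7]. We add only a one-line estimate for the dropped observations.

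It is well known that changes can hide in unplayed arms. Garivier and Moulines [4] based a lower bound on this, and Besson et al. [2] and Huang et al. [6] give it as the reason for forced exploration. Our first counterexample fits this mechanism to the hypotheses of [14]. Wei and Luo [13] obtained near-optimal regret on a fixed arm set without detectability assumptions, but with a different algorithm.

The closest work is [14] itself, from which we take the algorithm, the division into early and late detection, and the Hoeffding estimate that sets $\tau$. Li et al. [9] analyzed a related algorithm under an additional regularity assumption on the contexts, which plays a role like that of our Assumption 2. Ding et al. [3] quoted the dLinUCB bound, reported poor empirical performance of dLinUCB, and analyzed another detector. We know of no other proof of the bound and of no earlier counterexample to it.

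## 3 METHODOLOGY

We first describe the environment, the original claim and our assumptions. We then recall the algorithm and analyze its regret.

### 3.1 Problem Setting and Formulation

The rounds $1,\dots,T$ are divided into consecutive periods $P_1,\dots,P_{\Gamma_T}$ of lengths $S_j$, the shortest being $S_{\min}$ and the longest $S_{\max}$. Period $j$ has a parameter $\theta_j\in\mathbb R^d$ with $\|\theta_j\|_2\le1$. The periods and parameters are fixed in advance and unknown to the learner.

At round $t\in P_j$ the learner sees a finite pool $\mathcal A_t$ of arms, given by feature vectors of norm at most 1. The pool may be random and may depend on the history $\mathcal F_{t-1}$. The learner plays $x_t\in\mathcal A_t$ and receives
$$r_t=x_t^\top\theta_j+\eta_t,$$
where $\eta_t\sim N(0,\sigma^2)$ is independent of $(\mathcal F_{t-1},\mathcal A_t,x_t)$. Its regret is
$$\mathbf R(T)=\sum_j\sum_{t\in P_j}\max_{x\in\mathcal A_t}(x-x_t)^\top\theta_j .$$

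The algorithm has inputs $\lambda>0$, $\tau\in\mathbb N$, $\delta_1,\delta_2\in(0,1)$ and $\tilde\delta_1\in[0,\delta_1]$. Write $\|x\|_A^2=x^\top Ax$ and
$$\alpha_n=\sigma\sqrt{d\ln\Big(1+\frac{n}{\lambda\delta_1}\Big)}+\sqrt\lambda,\qquad \epsilon=\sqrt2\,\sigma\,\mathrm{erf}^{-1}(1-\delta_1),\qquad L=\ln\frac1{\delta_2}.$$
Call round $t$ an *outlier* if $|\eta_t|>\epsilon$. This has probability exactly $\delta_1$. We take $d\ge2$, appending a zero coordinate if necessary. We also take $\lambda\le1$, which the hypotheses below force as soon as there is a change.

**The original claim.** Given $\Delta>0$ and $\rho\in(0,1]$, put $p=\rho(1-\delta_1)$ and $g=\frac{\sqrt\lambda}{2}(\Delta-2\sqrt\lambda-2\epsilon)$. The hypotheses of [14], including the implicit requirement $p>\delta_1$, are as follows.

- **(H1)** At each change, a fraction at least $\rho$ of the arms satisfy $|x^\top(\theta_j-\theta_{j-1})|>\Delta$.
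- **(H2)** $\Delta\ge2\sqrt\lambda+2\epsilon$, $\ \delta_2\le\frac1{2S_{\max}}$, $\ p>\delta_1$, and $\frac{2\ln(2/\delta_2)}{(p-\delta_1)^2}\le\tau<S_{\min}$.
- **(H3)** $S_{\min}>g/\rho$ and $\rho(1-p)\le g/S_{\min}$. The second inequality is their condition on $\delta_1$, rearranged.

The claim is that, for $\tilde\delta_1=\delta_1$, with probability at least $(1-\delta_1)(1-2\delta_2)$,
$$\mathbf R(T)\le2\Gamma_TR_{\rm Lin}(S_{\max})+\Gamma_T\Big(\tau+\frac4{1-\delta_2}\Big).\tag{1}$$
Here $R_{\rm Lin}(S)$ is the regret bound of LinUCB over $S$ stationary rounds. We use its standard form,
$$R_{\rm Lin}(S)=\max\{1,\alpha_S\}\sqrt{8dS\ln\Big(1+\frac S{d\lambda}\Big)}.$$

**Our assumptions.** Let $W_j$ be the first $\tau$ rounds of $P_j$, and put
$$\bar\alpha=\alpha_{2S_{\max}},\qquad \omega=\frac{\lambda}{\tau\bar\alpha^2},\qquad G_j=\lambda I+\sum_{s\in P_j\setminus W_j,\ |\eta_s|\le\epsilon}x_sx_s^\top .$$

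**Assumption 1 (the played arm changes).** For all $j\ge2$ and $t\in W_j$,
$$\mathbb P\big(|x_t^\top(\theta_j-\theta_{j-1})|>\Delta\ \big|\ \mathcal F_{t-1}\big)\ge\rho.$$

**Assumption 2 (the played arm is well observed).** With probability at least $1-\delta_3$, we have $\|x_t\|^2_{G_{j-1}^{-1}}\le\omega$ for all $j\ge2$ and $t\in W_j$.

**Remark 1.** The proof of Lemma 3.4 in [14] uses versions of both assumptions without stating them. It treats $\rho$ as the probability that the played arm has changed, and it takes the confidence widths after a change to be about $\sqrt\lambda$. Assumption 2 asks for widths of at most $\sqrt{\lambda/\tau}$. Section 4.2 derives both assumptions from conditions on the environment alone.

### 3.2 Dynamic Linear UCB

The algorithm of [14] starts with one slave and proceeds as follows.

**Slave model.** A slave stores $A=\lambda I+\sum x_sx_s^\top$ and $\hat\theta=A^{-1}\sum x_sr_s$, where the sums run over the $n$ rounds it has accepted since its creation. Its confidence width at $x$ is $B(x)=\alpha_n\|x\|_{A^{-1}}$.

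**Selection and update.** The master picks an active slave by a lower confidence bound on its error rate. Our analysis allows any rule here. The chosen slave plays an arm maximizing $x^\top\hat\theta+B(x)$. Every active slave then *accepts* the round if its own prediction satisfies $|r_t-x_t^\top\hat\theta|\le B(x_t)+\epsilon$, and *rejects* it otherwise.

**Creation and abandonment.** At the end of a round, let $\ell$ be the smaller of $\tau$ and the number of rounds a slave has seen, and let $k$ be the number of its rejections in the last $\ell$ rounds. The slave is discarded if
$$k\ge\ell\delta_1+\sqrt{\ell L/2}.\tag{2}$$
One new slave is created unless some slave satisfies
$$k<\ell\tilde\delta_1+\sqrt{\ell L/2}.\tag{3}$$

We have corrected three misprints in [14]: $\sigma^2$ for $\sigma$ in $\alpha_n$, the sign of $\epsilon$, and a window sum with $\ell+1$ terms. Our counterexamples hold with or without these corrections.

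### 3.3 Regret Analysis

Let $m_1$ be the initial slave. For $j\ge2$, let $m_j$ be the first slave created in $P_j$, if there is one. Call $m_j$ *accurate* when $\|\hat\theta-\theta_j\|_A\le\alpha_n$. By Cauchy–Schwarz, an accurate slave satisfies
$$|x^\top(\hat\theta-\theta_j)|\le B(x)\quad\text{for all }x,\tag{4}$$
so in $P_j$ it can reject only outliers. We also use the following consequence of the AM–GM inequality for the eigenvalues of $A$:
$$\det(A/\lambda)\le\Big(1+\frac n{d\lambda}\Big)^d.\tag{5}$$

We first state a confidence bound that allows for rejections, and then prove the regret bound. The confidence bound and two counting lemmas are proved in the appendix.

**Theorem 1.** *Let $\delta_1\le1/(4S_{\max})$. For each $j$, the probability that $m_j$ exists and becomes inaccurate by the end of $P_j$ is at most $2\delta_1$.*

**Theorem 2.** *Suppose that (H2) and Assumptions 1 and 2 hold, and that $\delta_1\le1/(4S_{\max})$. For every $\tilde\delta_1\in[0,\delta_1]$, with probability at least $1-\Gamma_T(6\delta_1+\delta_2)-\delta_3$, dLinUCB satisfies*
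$$\mathbf R(T)\le\sum_{j=1}^{\Gamma_T}R_{\rm Lin}(S_j)+2(\Gamma_T-1)\tau.\tag{6}$$

*Proof.* For $j\ge2$, call $t\in W_j$ *revealing* if it is not an outlier and $|x_t^\top(\theta_j-\theta_{j-1})|>\Delta$. By Theorem 1, Lemmas 3 and 4 below, and a union bound, with the stated probability the inequalities of Assumption 2 hold and, for every $j$:

- (a) $m_j$, if it exists, stays accurate through the end of $P_j$;
- (b) $P_j$ contains fewer than $\frac12\ln(2S_j)$ outliers;
- (c) if $j\ge2$, then $W_j$ contains at least $\tau\delta_1+\sqrt{\tau L/2}$ revealing rounds.

The rest of the proof is deterministic. We show by induction on $j$ that *$m_j$ exists and is the only active slave from the end of $W_j$ through the end of $P_j$.*

**Step 1: No early detection.** Once created, $m_j$ rejects only outliers during $P_j$, by (a). By (b) and (H2), each of its windows has $k<\frac12\ln(2S_j)\le L/2$. Since also $k\le\ell$, we get $k<\sqrt{\ell L/2}$. Thus (3) holds and (2) fails. For the rest of $P_j$, the slave $m_j$ is kept and no other slave is created. In particular $m_1$ is the only slave throughout $P_1$, which starts the induction.

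**Step 2: No late detection.** Let $j\ge2$. By induction, $m_{j-1}$ is the only slave when $P_j$ begins. It accepted every non-outlier round of $P_{j-1}\setminus W_{j-1}$, so from now on its matrix satisfies $A\succeq G_{j-1}$. Assumption 2 and Cauchy–Schwarz give, for $s,t\in W_j$ and at any time during $W_j$,
$$|x_t^\top A^{-1}x_s|\le\omega,\qquad B(x_t)\le\bar\alpha\sqrt\omega=\sqrt{\lambda/\tau}\le\tfrac12\sqrt\lambda .$$
Here we used $n\le2S_{\max}$ and $\tau\ge2\ln(4S_{\max})>4$.

Fix $t\in W_j$. When $P_j$ begins, (4) gives $|x_t^\top(\hat\theta-\theta_{j-1})|\le\frac12\sqrt\lambda$. Accepting a round $s\in W_j$ adds $A^{-1}x_s(r_s-x_s^\top\hat\theta)$ to $\hat\theta$, where $A$ is the updated matrix. The accepted residual has size at most $\frac12\sqrt\lambda+\epsilon\le\bar\alpha$, because the Gaussian tail bound gives $\epsilon\le\sigma\sqrt{2\ln(1/\delta_1)}$. So each acceptance moves $x_t^\top\hat\theta$ by at most $\omega\bar\alpha\le\sqrt\lambda/\tau$. At round $t$ we therefore still have $|x_t^\top(\hat\theta-\theta_{j-1})|\le\frac32\sqrt\lambda$. If $t$ is revealing, then
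$$|r_t-x_t^\top\hat\theta|>\Delta-\epsilon-\tfrac32\sqrt\lambda\ \ge\ \tfrac12\sqrt\lambda+\epsilon\ \ge\ B(x_t)+\epsilon .$$

Hence $m_{j-1}$ rejects every revealing round while it is active. By (c) and (2), it is discarded by the end of $W_j$. Its removal causes $m_j$ to be created, unless $m_j$ already exists. By Step 1, $m_j$ is then the only slave through the end of $P_j$. This completes the induction.

**Step 3: Summing the regret.** A round costs at most 2, so $W_2,\dots,W_{\Gamma_T}$ cost at most $2(\Gamma_T-1)\tau$. Every other round $t\in P_j$ is played by $m_j$. Let $w_t=\|x_t\|_{A^{-1}}^2$, computed before the update. By (4) and the choice of $x_t$, every $x\in\mathcal A_t$ satisfies
$$x^\top\theta_j\le x_t^\top\hat\theta+B(x_t)\le x_t^\top\theta_j+2B(x_t).$$
The round thus costs at most $2\max\{1,\alpha_{S_j}\}\sqrt{\min\{1,w_t\}}$.

Put $D=d\ln(1+S_j/(d\lambda))$, and note that $D\ge2\ln(1+S_j/2)\ge\ln(2S_j)$. An accepted round multiplies $\det A$ by $1+w_t$, and $\min\{1,w\}\le\frac32\ln(1+w)$ for $w\ge0$. By (5), the accepted rounds contribute at most $\frac32D$ to $\sum_t\min\{1,w_t\}$. By (b), the rejected rounds contribute at most $\frac12D$. By Cauchy–Schwarz, these rounds together cost at most
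$$2\max\{1,\alpha_{S_j}\}\sqrt{2S_jD}=R_{\rm Lin}(S_j).\qquad\square$$

**Lemma 3 (Few outliers).** *If $\delta_1\le1/(4S_{\max})$, then for each $j$, (b) fails with probability at most $4\delta_1$.*

**Lemma 4 (Many revealing rounds).** *Under (H2) and Assumption 1, for each $j\ge2$, (c) fails with probability at most $\delta_2$.*

Neither lemma refers to a slave. This is why the dependence between overlapping windows, and between successive prediction errors, never has to be examined.

**Remark 2 (Comparison with the original statement).** The bound (6) implies (1) whenever $\tau\le R_{\rm Lin}(S_{\max})$. For every $\tau$, it implies the bound of Theorem 3.5 in [14] with the model selection terms deleted. It is $O(\Gamma_T\sqrt{S_{\max}}\log S_{\max})$ when $d,\lambda,\rho$ are fixed, $\delta_1,\delta_2$ are inverse polynomial in $S_{\max}$, and $\tau$ is minimal. Apart from the two assumptions, Theorem 2 is weaker than the original claim in three respects, which we do not claim are unavoidable.

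1. The failure probability grows with $\Gamma_T$. Choosing $\delta_1=\delta_2=1/(7\Gamma_TS_{\max})$ makes it $1/S_{\max}+\delta_3$, at a logarithmic cost in $\alpha_n$, $\epsilon$ and $\tau$.
2. We require $\delta_1\le1/(4S_{\max})$, whereas (H3) implies only $\delta_1\le1/(4S_{\min})$. To see this implication, note that $\rho(1-p)-\delta_1=(1-\rho)(p-\delta_1)\ge0$, and that $g\le\frac14$ because $\Delta\le2$. The proof of Lemma 3.4 in [14] also needs $S_{\max}$ here, since its threshold $U_{c_j}$ increases with the period length.
3. Our $R_{\rm Lin}$ has the same order in $S$ as the expression printed in [14], but a larger constant.

In one respect Theorem 2 is stronger. It allows any constant $\rho$, whereas (H3) forces $\rho(1-\rho)\le1/(4S_{\min})$.

**Remark 3 (What the proof avoids).** The argument in [14] counts false alarms with a binomial law, bounds the regret of the resulting fragments, and models the delay by a geometric law. It also needs a second confidence bound for contaminated data and a UCB analysis of model selection. None of these is used here. The only outside result behind Theorem 2 is the Azuma–Hoeffding inequality.

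## 4 EVALUATIONS

We evaluate the assumptions by exact calculation rather than by experiment. We first show that neither can be dropped, and then give environments in which both hold.

### 4.1 Synthetic environments with linear regret

Let $u_1,u_2,u_3$ be the standard basis of $\mathbb R^3$, and let every period have length $S$. Set
$$\lambda=0.01,\quad\Delta=0.45,\quad\delta_1=\frac1{200S},\quad\delta_2=\frac1{2S},\quad\tau=\lceil3\ln(4S)\rceil,$$
and take any $\tilde\delta_1\in[0,\delta_1]$.

**Environment I.** The pool always consists of one arm with feature $u_1$ and $200S-1$ arms with feature $u_2$. There are two periods, with parameters $(\frac12,0,0)$ and $(\frac12,\frac34,0)$. Thus (H1) holds with $\rho=1-\frac1{200S}$.

**Environment II.** The arms are $u_1,u_2,u_3$. There are three periods, with parameters $(\frac12,0,0)$, $(-\frac12,-\frac12,-\frac12)$ and $(\frac12,\frac34,0)$. Their pools are $\{u_1,u_2\}$, $\{u_3\}$ and $\{u_1,u_2\}$. Every arm's mean moves by at least $\frac12$ at both changes, so (H1) holds with $\rho=1$.

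**Proposition 5.** *For all large $S$ and all sufficiently small $\sigma>0$ (depending on $S$), both environments satisfy (H1)–(H3), and in each of them dLinUCB has $\mathbf R(T)\ge S/4$ with probability at least $0.99$.*

*Proof.* For small $\sigma$ we have $0.01\le g\le0.02$. Also $1-p\le1/(100S)$ and $p-\delta_1\ge0.98$. These give (H2) and (H3) for large $S$.

First consider the run with $\sigma=0$, so that $\epsilon=0$ and $\alpha_n=\sqrt\lambda$. The matrix $A$ is diagonal. Suppose a direction has been accepted $i\ge0$ times, always with the same reward $\mu$, where $|\mu|<1$. With $z=\lambda/(\lambda+i)$, its prediction is $(1-z)\mu$ and its width is $\sqrt z$. A further reward $\mu$ has residual of size $z|\mu|<\sqrt z$, so it is accepted.

The index $(1-z)\mu+\sqrt z$ equals 1 when $i=0$. It lies in $(\mu,\mu+0.1)$ when $i\ge1$ and $\mu\in\{0,\frac12\}$. So the first two rounds play $u_1$ and $u_2$ in some order, and by induction $u_1$ is played whenever it is offered afterwards. Along this run $u_1$ always pays $\frac12$, and $u_3$, when played, always pays $-\frac12$. No round is rejected, and the initial slave remains the only one. Each round of the last period costs $\frac14$.

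Now write $\eta_t=\sigma\xi_t$ with $\xi_t$ standard normal, and let $\sigma\to0$. The only ties in the run above occur in round 1 or between arms with identical features, and they do not depend on $\sigma$. The finitely many other comparisons are strict and continuous in $\sigma$. Hence, with probability tending to 1, the noisy run makes the same decisions. $\square$

The right side of (1) is $O(\sqrt S\log S)$ here, uniformly in $\sigma\le1$, and the claimed probability tends to 1. So Theorem 3.2 of [14] is false, whatever constant is used in $R_{\rm Lin}$. So is Theorem 3.5, whose model selection terms vanish when only one slave ever exists.

Both environments have $\delta_1\le1/(4S_{\max})$. Environment II satisfies Assumption 1. Environment I satisfies Assumption 2 with $\delta_3=0.02$. Indeed, with probability at least $0.98$ the run is as above and $P_1$ has no outlier. In that case $\|u_1\|^2_{G_1^{-1}}\le1/(S-\tau)\le\omega$, since $\omega\to1/\tau$ as $\sigma\to0$. Hence Theorem 2 fails if either assumption is removed, even if (H1) and (H3) are added.

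### 4.2 Random arm pools

Assumption 1 holds for every policy if, given the past, with probability at least $\rho$ all arms in the pool have changed by more than $\Delta$. Assumption 2 holds for every policy if the pools are diverse.

**Proposition 6.** *Let $\delta_1\le\frac14$ and $c>0$. Suppose that $\mathbb E[\min_{x\in\mathcal A_t}(v^\top x)^2\mid\mathcal F_{t-1}]\ge c$ for all $t$ and all unit vectors $v$. Then Assumption 2 holds whenever*
$$S_{\min}-\tau\ge\max\Big\{\frac{2}{c\,\omega},\ \frac{128}{c^2}\ln\frac{d\,\Gamma_T}{\delta_3}\Big\}.$$

For example, let each pool consist of $h$ fresh independent uniform draws from $K$ arms that span $\mathbb R^d$, and let (H1) hold with fraction $\rho_0$. Then Assumption 1 holds with $\rho=\rho_0^h$. By considering the pools in which all draws coincide, we may take $c=K^{-h}\lambda_{\min}(\sum_a x_ax_a^\top)>0$. For a fixed environment of this kind, fixed $\lambda$, and confidence parameters inverse polynomial in $T$, the required period length is polylogarithmic in $T$.

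## 5 CONCLUSIONS & FUTURE WORK

The regret bound stated for dLinUCB fails when a change avoids the played arms or falls in poorly observed directions. Once both cases are excluded, the stated rate follows from one likelihood ratio estimate, two counts and an induction, for any rule of model selection. We leave open whether the first two losses in Remark 2 can be removed, and how far the threshold $\omega$ in Assumption 2 can be raised.

## 6 APPENDIX

### 6.1 Additional Theorems

**Theorem 7 (Azuma–Hoeffding [5]).** *If $Z_1,\dots,Z_n\in[0,1]$ are adapted and $\mathbb E[Z_i\mid\mathcal F_{i-1}]\ge p$, then $\mathbb P(\sum_iZ_i\le np-y)\le e^{-2y^2/n}$ for all $y>0$.*

The next result is used only for Proposition 6.

**Theorem 8 (Matrix Azuma [11, Theorem 7.1]).** *If $X_1,\dots,X_n$ are adapted symmetric $d\times d$ matrices with $\mathbb E[X_i\mid\mathcal F_{i-1}]=0$ and $X_i^2\preceq I$, then $\mathbb P(\lambda_{\max}(\sum_iX_i)\ge y)\le d\,e^{-y^2/(8n)}$ for all $y>0$.*

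### 6.2 Proof of Theorems and Lemmas

*Proof of Theorem 1.* Condition on the history up to the creation of $m_j$, which is a stopping time, and follow the quantity
$$M=\det(A/\lambda)^{-1/2}\exp\Big(\frac{\|\hat\theta-\theta_j\|_A^2-\lambda}{2\sigma^2}\Big).$$
At creation the slave is accurate and $M\le1$.

Up to a constant factor, $1/M$ is the density of $N(\hat\theta,\sigma^2A^{-1})$ at $\theta_j$. The slave's update is the Bayesian update of this Gaussian. By Bayes' formula, an accepted round multiplies $M$ by $q(r_t)/f(r_t)$, where $f$ is the density of $N(x_t^\top\theta_j,\sigma^2)$ and $q$ is that of $N(x_t^\top\hat\theta,\sigma^2(1+\|x_t\|_{A^{-1}}^2))$. A rejected round leaves $M$ unchanged.

Given $\mathcal F_{t-1}$ and $x_t$, the reward has density $f$. An accurate slave rejects only outliers, so its expected multiplier is at most
$$\int_{\mathbb R}\frac{q(r)}{f(r)}f(r)\,dr+\mathbb P(|\eta_t|>\epsilon)=1+\delta_1 .$$
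Stop when the slave becomes inaccurate, is discarded, or reaches the end of $P_j$. At that time $\mathbb EM\le(1+\delta_1)^{S_j}\le e^{1/4}$.

An inaccurate slave has $n\ge1$ and $\|\hat\theta-\theta_j\|_A^2-\lambda>\sigma^2d\ln(1+n/(\lambda\delta_1))$. By (5), $d\ge2$ and $\lambda+n/d\le\frac32n$, it has
$$M>\Big(\frac{\lambda+n/\delta_1}{\lambda+n/d}\Big)^{d/2}\ge\frac2{3\delta_1}.$$
By Markov's inequality, this has probability at most $\frac32e^{1/4}\delta_1<2\delta_1$. $\square$

*Proof of Lemma 3.* Let $k=\lceil\frac12\ln(2S_j)\rceil$. Outliers are independent, $S_j\delta_1\le\frac14$, $k!\ge2^{k-1}$ and $8^k\ge e^{2k}\ge2S_j$. So the probability of at least $k$ outliers in $P_j$ is at most
$$\frac{(S_j\delta_1)^k}{k!}\le S_j\delta_1\,8^{1-k}\le4\delta_1.\qquad\square$$

*Proof of Lemma 4.* Given the past, each round of $W_j$ is revealing with probability at least $p$. Let $y=\sqrt{\tau L/2}$. By (H2), $\tau(p-\delta_1)\ge2y$. So Theorem 7 bounds the probability of fewer than $\tau\delta_1+y$ revealing rounds by $e^{-2y^2/\tau}=\delta_2$. $\square$

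*Proof of Proposition 6.* Put $Y_t=x_tx_t^\top\mathbf 1\{|\eta_t|\le\epsilon\}$. Then $0\preceq Y_t\preceq I$ and $\mathbb E[Y_t\mid\mathcal F_{t-1}]\succeq\frac34cI$. Apply Theorem 8 to $\mathbb E[Y_t\mid\mathcal F_{t-1}]-Y_t$ over the $n=S_j-\tau$ rounds of $P_j\setminus W_j$, with $y=cn/4$. Except with probability at most $d\,e^{-c^2n/128}\le\delta_3/\Gamma_T$, we obtain $G_j\succeq\frac12cnI\succeq I/\omega$. A union bound over $j$ finishes the proof. $\square$
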